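# Characterizing the Bias Priors That Make Average Reward MDPs Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior information on the optimal bias can speed up learning in average-reward Markov decision processes (MDPs). We determine when it removes the dependence on the number of states altogether. For an arbitrary prior on the optimal action bias $q^*$, we characterize the sample complexity, up to a polynomial and the entropy of the prior, by one obstruction that we call a *decoy*.

We then classify priors made of linear constraints. Difference constraints leaving $d$ degrees of freedom can be learned in polynomially many steps. If any other type of linear equation is allowed, the worst-case minimax regret with **two actions** is $\Theta(T\min\{1,c/\log T\})$ for all $d^2\le T\le e^{\Omega(d)}$, where $c\ge1$ bounds the span of $q^*$. In particular, an exactly linear optimal action-value function can require exponentially many samples with two actions. This also holds for discounted and finite-horizon MDPs with a simulator.

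## 1 Introduction

In average-reward reinforcement learning, an agent follows one long trajectory in an unknown MDP. Its regret is the reward it loses against the optimal gain. With $S$ states, $A$ actions and $T$ steps, the minimax regret is of order $\sqrt{\mathrm{sp}(h^*)SAT}$, where $\mathrm{sp}(h^*)$ is the span of the optimal bias [1, 2]. Boone and Zhang [3] reached this rate, up to logarithms, with a tractable algorithm. Zamir, Zurek and Chen [4] later reduced the burn-in.

The algorithm of [3] also accepts a prior, given as difference constraints $h^*(s)-h^*(s')\le c_*(s,s')$. The prior helps in their experiments, but their regret bound does not depend on it. No prior on $h^*$ alone can remove $S$: even if $h^*=0$ is known, each state may hide its own bandit problem. A prior on the action bias $q^*$ can, because $q^*$ determines an optimal policy. We would like a guarantee with three properties:

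1. The number of steps is polynomial in the degrees of freedom of the prior.
2. Nothing is assumed about the dynamics, except that the prior is correct.
3. The learner has one trajectory and no resets.

For linear priors, exponential lower bounds are known, but they need a number of actions that grows with the dimension [5, 6, 8]. This leaves the following question.

> ***Which priors make an MDP learnable regardless of its size, and does it help to have few actions?***

**Contributions.** We answer with a general characterization and a dichotomy.

**Theorem 1 (Informal).**

1. *Up to polynomial factors and its entropy, a prior is hard to learn exactly when it has a decoy. This is an MDP that earns less than the prior's functions predict, yet nearly satisfies their Bellman equations on average.*
2. *Priors made of difference constraints have no decoys beyond polynomial scale.*
3. *Every other type of linear equation yields decoys of exponential scale, with two actions and a known kernel. The optimal regret is then of order $T/\log T$ until $T$ is exponential in the dimension.*

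The main technical step is the construction behind item 3. A random state with two actions computes an average of absolute values. We show that, on most words of a suitable expander code, such averages can cancel a linear function in any direction. The features can therefore be kept bounded forever while revealing almost nothing about the parameter.

**Related works.** Weisz, Amortila and Szepesvári [5] proved the first exponential lower bound for a linear $q^*$, using exponentially many actions; see also [6]. For a fixed number of actions, TensorPlan [7] needs polynomially many simulator calls when the optimal *state* value is linear. Weisz, Szepesvári and György [8] reduced the number of actions in the lower bound to $\min\{d^{1/4},\sqrt H\}$, where $H$ is the horizon. They also extended TensorPlan to a linear $q^*$ with deterministic transitions.

These works leave open a linear $q^*$ with stochastic transitions and a fixed number of actions. We know of no earlier superpolynomial statistical lower bound for that case. The known bounds with few actions need misspecification [9] or are computational [10]. From [5, 8] we borrow the plan of hiding many parameters behind one model and, in finite horizon, of shrinking the signal geometrically.

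Our characterization follows the approach of the decision-estimation coefficient [11] and its versions for convex sets of models [12, 13]. Those concern episodic interaction. Ours needs no resets, is witnessed by a stationary MDP, and is attained by value iteration. Elimination by Bellman errors goes back to [14].

**Table 1.** Results with a $d$-dimensional linear prior.

| Work | Linear function | Actions | Result |
|---|---|---|---|
| [5] | $q^*$, horizon $H$ | exponential | $2^{\Omega(\min\{d,H\})}$ queries |
| [8] | $q^*$, horizon $H$ | $\min\{d^{1/4},\sqrt H\}$ | $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ queries |
| [7, 8] | state value, or $q^*$ with deterministic transitions | fixed | polynomially many queries |
| **This work** | $q^*$, horizon $H$ | 2 | $2^{\Omega(\min\{d,\sqrt H\})}$ queries |
| **This work** | $q^*$, discount $\gamma$ | 2 | $2^{\Omega(\min\{d,1/(1-\gamma)\})}$ queries |
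| **This work** | $q^*$, average reward | 2 | regret $\Theta(T\min\{1,c/\log T\})$ for $d^2\le T\le e^{\Omega(d)}$ |

## 2 Preliminaries

**Average-reward MDPs.** Let $\mathcal X$ be a known finite set of state-action pairs. An MDP has a kernel $p$ and rewards in $[0,1]$ with means $r$. For $q\in\mathbb R^{\mathcal X}$, write $h_q(s):=\max_a q(s,a)$ and $\mathrm{sp}(q):=\max q-\min q$. The Bellman equation is

$$q^*(x)+g^*=r(x)+p(x)h_{q^*}\qquad(x\in\mathcal X).\tag{1}$$

When it holds, $g^*$ is the optimal gain from every state and $h^*:=h_{q^*}$ is an optimal bias. We have $\mathrm{sp}(h^*)\le\mathrm{sp}(q^*)\le\mathrm{sp}(h^*)+1$. Every weakly communicating MDP has a solution.

**Priors.** A *prior* is a nonempty set $\mathcal Q\subseteq\mathbb R^{\mathcal X}$ that is invariant under adding constants. Its *span* is $\sup_{q\in\mathcal Q}\mathrm{sp}(q)$, and its *dimension* is that of its affine hull. It is *linear* if it consists of the functions of span at most $c$ in some subspace.

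Let $N(\xi)$ be the least size of a subset of $\mathcal Q$ that covers $\mathcal Q$ within $\xi$ in span. For dimension $d$ and span $c$, the volume bound gives $N(\xi)\le(1+4c/\xi)^d$.

A *rule* is a tuple $\alpha=(\alpha_1,\dots,\alpha_k)$ of nonzero reals with sum zero. The sum must vanish because $q^*$ is defined up to a constant. An *$\alpha$-prior* is defined by finitely many constraints of the two forms

$$q(x)-q(x')\le c_*(x,x'),\qquad \alpha_1q(x_1)+\dots+\alpha_kq(x_k)=b.$$

For $k=2$, all of these are difference constraints, as in [3].

**Reinforcement learning.** At time $t$, the learner plays $X_t=(S_t,A_t)$ and receives $R_t$. Its regret is $\mathrm{Reg}(T):=\sum_{t<T}(g^*-R_t)$. We write $\mathrm{Reg}^*(T,\mathcal Q)$ for the minimax expected regret over all initial states and all MDPs that satisfy (1) with some $q^*\in\mathcal Q$.

A prior is *normalized* if its span is at most $1/4$. A prior of span $c\ge1/4$ is normalized by dividing it and the rewards by $4c$. Regret upper bounds are then multiplied by $4c$.

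## 3 Algorithm DVI

In this section, $\mathcal Q$ is normalized. Fix an integer $K\ge2$ and put $\gamma:=1-1/K$.

### 3.1 Decoys

Consider an MDP $\bar M=(\bar r,\bar p)$ on $\mathcal X$ and a finitely supported distribution $\nu$ on $\mathcal Q$. Define the Bellman residuals at gain $1/2$ by

$$\rho_q(x):=\bar r(x)-\tfrac12+\bar p(x)h_q-q(x),\qquad \rho_\nu(x):=\mathbf E_{q\sim\nu}|\rho_q(x)|.$$

The pair $(\bar M,\nu)$ is a decoy at scale $K$ if every policy earns less than $1/2$ per step, even when it is also paid $K\rho_\nu$. The *decoy gap* is the largest such shortfall:

$$\mathsf D_K(\mathcal Q):=\sup_{\bar M,\nu,s}\ \inf_\pi\ \frac1K\,\mathbf E_s^{\bar M,\pi}\sum_{t\ge0}\gamma^t\Big(\tfrac12-\bar r(X_t)-K\rho_\nu(X_t)\Big).$$

It is nonnegative. To see this, take $\nu$ concentrated on one $q$, let every action be a self-loop, and choose $\bar r$ so that $\rho_q=0$.

### 3.2 Decoy value iteration

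Extended value iteration maximizes over plausible models. We instead minimize over all models, charging each one for its residuals:

$$\mathcal L_\nu u(s):=\max_a\ \min_{b\in[-1,1],\ \bar p}\Big\{b+K\,\mathbf E_{q\sim\nu}\big|b+\bar ph_q-q(s,a)\big|+\gamma\bar pu\Big\}.$$

Here $\bar p$ ranges over distributions on states. The operator is a $\gamma$-contraction.

Write $|y|=\max_{|\sigma|\le1}\sigma y$ and apply von Neumann's minimax theorem. For a maximizing pair $x=(s,a)$, this gives numbers $\sigma_x(q)\in[-1,1]$ such that

$$\mathcal L_\nu u(s)\le b+K\,\mathbf E_{q\sim\nu}\big[\sigma_x(q)\,(b+\bar ph_q-q(x))\big]+\gamma\bar pu\quad\text{for all }b\in[-1,1]\text{ and }\bar p.\tag{2}$$

These numbers tell the learner which test to apply to each candidate.

**Algorithm 1: DVI$(\mathcal Q,K,\epsilon,T,\delta)$.**

Set $\xi:=\epsilon/K$ and $J:=\lceil8\xi^{-2}\log(eT/\delta)\rceil$. The candidates are the pairs $(q,g)$ with $q$ in a smallest $\xi$-cover of $\mathcal Q$ and $g\in\xi\mathbb Z\cap[0,1]$. Repeat the following episode, playing arbitrarily if no candidate remains.

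1. Let $g$ be the largest remaining gain, and let $\nu$ be uniform on the functions paired with it.
2. Iterate $\mathcal L_\nu$ to obtain $u$ within $\epsilon$ of its fixed point. Compute maximizing actions and the numbers $\sigma_x$.
3. Play these actions for $J$ steps.
4. Remove $(q,g)$ if $E(q)>3\xi$, where, summing over the episode,
$$E(q):=\frac1J\sum_t\sigma_{X_t}(q)\big(R_t-g+h_q(S_{t+1})-q(X_t)\big).$$

Each inner minimization is a linear program. Given the cover, the running time is polynomial in $|\mathcal X|$, $N(\xi)$, $K/\epsilon$ and $T$.

## 4 Regret guarantees

The first theorem applies to every prior, without any closure assumption.

**Theorem 2 (Characterization).** *Let $\mathcal Q$ be normalized, $K\ge2$, $T\ge1$ and $\epsilon,\delta\in(0,1)$.*

1. $\mathrm{Reg}^*(T,\mathcal Q)\ge\big(\mathsf D_K(\mathcal Q)-T/K\big)T$.
2. *If $q^*\in\mathcal Q$, then with probability at least $1-\delta$, DVI satisfies*
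$$\mathrm{Reg}(T)\le\big(\mathsf D_K(\mathcal Q)+10\epsilon\big)T+O\Big((K/\epsilon)^4\log\big(2N(\epsilon/K)\big)\log(eT/\delta)\Big).$$

Suppose that some algorithm has worst-case average regret $\epsilon$ after $T_0$ steps. For $K=\lceil T_0/\epsilon\rceil$, item 1 gives $\mathsf D_K\le2\epsilon$. By item 2, DVI then reaches average regret $O(\epsilon)$ after a number of steps polynomial in $T_0$, $1/\epsilon$ and the entropy.

**Theorem 3 (Main result).** *There is a universal $\beta>0$ with the following property. For all $d\ge1/\beta$, $c\ge1$ and $T\ge2$, some linear prior with two actions per state, dimension at most $d$ and span at most $c$ satisfies*

$$\mathrm{Reg}^*(T,\mathcal Q)\ge\beta\min\Big\{T,\ \frac{cT}{\log T},\ e^{\beta d}\sqrt T\Big\}.\tag{3}$$

*The hard MDPs are communicating and share one known kernel.*

*Conversely, if $T\ge d^2$, every two-action prior of dimension at most $d$ and span at most $c$ has $\mathrm{Reg}^*(T,\mathcal Q)=O(T\min\{1,c/\log T\})$.*

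The two bounds match up to a universal constant for $d^2\le T\le e^{2\beta d}$.

**Theorem 4 (Dichotomy).** *Let $\alpha$ be a rule with $k$ terms, and let $c\ge1$.*

1. *If $k=2$, every $\alpha$-prior of dimension $d$ and span at most $c$ has $\mathrm{Reg}^*(T,\mathcal Q)\le\epsilon T$ for $T\ge\mathrm{poly}(d,c/\epsilon)$, whatever the numbers of states and actions.*
2. *If $k\ge3$, then (3) holds for some $\alpha$-prior of dimension at most $d$ and span at most $c$, with $\beta$ depending only on $\alpha$. The hard MDPs are weakly communicating and have two actions.*

**Corollary 5 (Simulators).** *Consider two-action MDPs with rewards in $[0,1]$ whose optimal action-value function is exactly linear in $d$ known features. Features and parameters have norms polynomial in $d$ and the horizon. Suppose that an algorithm may query any pair and must return a Markov policy with expected suboptimality at most $1$ at the initial state. For large $d$ and large horizon, it needs*

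- *$2^{\Omega(\min\{d,\sqrt H\})}$ queries with finite horizon $H$;*
- *$2^{\Omega(\min\{d,1/(1-\gamma)\})}$ queries with discount $\gamma$, on a countable state space.*

We now describe the main ideas. Complete proofs are in the appendix. Both upper bounds follow from Theorem 2 and the next lemma.

**Lemma 6 (Absence of decoys).** *Let $\mathcal Q$ be normalized.*

1. *If $\mathcal Q$ is defined by difference constraints and has dimension $d\le K$, then $\mathsf D_K\le1/(4K)$.*
2. *If there are at most $A$ actions per state and $K\ge jA^j$ for an integer $j\ge1$, then $\mathsf D_K\le1/j$.*

For the lower bounds, a *menu* is a pair $(V,\ell)$. Here $\ell$ is an affine function on $\mathbb R^D$, and $V$ is a random affine function with finitely many possible values. Put

$$F(\theta):=\mathbf E|V(\theta)|-\ell(\theta).$$

Suppose that the current value is $\langle z,\theta\rangle$. The environment draws $V$ and offers two actions, worth $\langle z,\theta\rangle\pm V(\theta)-\ell(\theta)$. If $F(\theta)=0$, the better action is worth $\langle z,\theta\rangle$ on average. The Bellman equation then holds with a reward that does not depend on $\theta$. The difficulty is to repeat this forever while $z$ stays bounded and an uninformed learner keeps losing reward.

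**Proposition 7 (Contracting menus).** *There is a universal $C$ such that the following holds for every large multiple $n$ of $8$. There are $D\le33n$, an integer $m$, a distribution $\nu$ on $\{\pm1\}^D$ and a norm ball $Z\subseteq\{z:\|z\|_1\le Cn\}$, such that every $z\in Z$ has a menu $(V_z,\ell_z)$ with these properties:*

- **(P1)** $\nu\{\theta:F_z(\theta)\ne0\}\le\eta:=2e^{-n/C}$.
- **(P2)** $F_z(0)\le-1/2$.
- **(P3)** *For both signs and every value of $V_z$, we have $z\pm\nabla V_z-\nabla\ell_z\in(1-\frac1{Cn})Z$.*
- **(P4)** *On $[-1,1]^D$, we have $|V_z|\le5$ and $0\le\ell_z\le2$. Both gradients lie in $\frac1{4m}\mathbb Z^D$.*

Two identities give (P3). If one coordinate of $z$ is large compared with its neighbors in a parity check, we use $1\pm\theta_i=|\theta_j\pm\theta_l|$ to move its mass to them. If no such move helps, expansion shows that $z$ is nearly flat on linearly many coordinates. We then shrink all of them at once, using an identity that fails only when their signs correlate with $\theta$.

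**Limitations.** Theorem 2 is tight only up to a polynomial, and its lower bound uses the normalization. DVI is polynomial in the size of the cover, not in its logarithm. We have not optimized the constants in Proposition 7, which are very large.

# Appendix

## A Analysis of DVI

### A.1 Proof of Theorem 2, lower bound

Fix $\bar M$, $\nu$ and an initial state, and give $\bar M$ Bernoulli rewards. Let $M_q$ have kernel $\bar p$ and Bernoulli rewards with means

$$\bar r-\rho_q=\tfrac12+q-\bar ph_q\in[\tfrac14,\tfrac34].$$

Then $M_q$ satisfies (1) with $q^*=q$ and $g^*=1/2$.

Take an algorithm with worst-case expected regret at most $\epsilon' T$, and restart it every $T$ steps. On $M_q$, it satisfies $\mathbf E\,\mathrm{Reg}(t)\le\epsilon' t+T$ for all $t$. Hence

$$\mathbf E^{M_q}\sum_{t\ge0}\gamma^t(\tfrac12-R_t)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbf E\,\mathrm{Reg}(t)\le\epsilon' K+T.$$

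Couple its runs on $M_q$ and $\bar M$. If they still agree at time $t$, they separate at that step with probability $|\rho_q(X_t)|$. Their discounted rewards then differ by at most $\gamma^tK$. Therefore

$$\mathbf E^{\bar M}\sum_t\gamma^t\big(\tfrac12-\bar r(X_t)-K|\rho_q(X_t)|\big)\le\epsilon' K+T.$$

Averaging over $q\sim\nu$ and dividing by $K$ gives $\mathsf D_K\le\epsilon'+T/K$. ∎

### A.2 Proof of Theorem 2, upper bound

**(STEP 1)** Let $u^*$ be the fixed point of $\mathcal L_\nu$. Since $|\bar ph_q-q(x)|\le1/4$ and $K\ge1$, each inner minimum is attained with $|b|\le1/4$. The minimizers at $u^*$ define an MDP with $\bar r=1/2+b$. In that MDP, $u^*$ is the optimal discounted value for the reward $\bar r-1/2+K\rho_\nu$. Thus

$$u^*\ge-K\mathsf D_K.$$

This reward is at least $-1/4$, so $u^*\ge-K/4$. Choosing $b=0$ in the minimum gives $u^*\le K^2/4$. The computed $u$ therefore satisfies

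$$\mathcal L_\nu u\ge u-2\epsilon,\qquad \gamma u\le u+\mathsf D_K+\epsilon,\qquad \mathrm{sp}(u)\le3K^2\le\epsilon J.$$

Apply (2) with $b=R_t-g$ and with $\bar p$ the point mass at $S_{t+1}$. Averaging over a complete episode gives

$$g-\frac1J\sum_tR_t\le\mathsf D_K+4\epsilon+K\,\mathbf E_{q\sim\nu}E(q).\tag{4}$$

**(STEP 2)** Some candidate $(q^\circ,g^\circ)$ has $\mathrm{sp}(q^\circ-q^*)\le\xi$ and $|g^\circ-g^*|\le\xi$. By (1), each term of its statistic has conditional mean at most $2\xi$. All terms of all statistics lie in $[-2,2]$.

By Azuma's inequality, this candidate is removed in a given episode with probability at most $e^{-J\xi^2/8}\le\delta/T$. So with probability at least $1-\delta$ it is never removed, and $g\ge g^*-\xi$ throughout.

**(STEP 3)** Call an episode *productive* if it removes more than a fraction $\xi$ of the support of $\nu$. In any other complete episode, $\mathbf E_\nu E(q)\le3\xi+2\xi$. By (4), its average regret is at most $\mathsf D_K+10\epsilon$.

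There are at most $1+1/\xi$ gains, and each has at most $1+\xi^{-1}\log N(\xi)$ productive episodes. These episodes, and the last incomplete one, cost at most $J$ each. This gives the stated bound. ∎

### A.3 Proof of Lemma 6

Fix $\bar M$ and $\nu$. For any $q\in\mathbb R^{\mathcal X}$, we have $\bar r-\frac12=\rho_q+q-\bar ph_q$. Under a policy that is greedy for $q$, summation by parts gives

$$\mathbf E\sum_{t<j}\gamma^t(q-\bar ph_q)(X_t)=\mathbf E\sum_{t<j}\gamma^t\big(h_q(S_t)-h_q(S_{t+1})\big)\ge-\mathrm{sp}(q)\tag{5}$$

for every $j\le\infty$.

**Item 1.** We use a tropical median [15]. Related balancing arguments appear in [16, 17].

The affine hull of a polyhedron is defined by the constraints that are tight on all of it. So $\mathcal X$ splits into $d$ classes, and each $q\in\mathcal Q$ has the form $q(x)=\theta_{i(x)}+o(x)$, with $o$ fixed. Let $\bar\theta$ minimize

$$\mathbf E_\nu\max_i(\theta_i-\bar\theta_i)+\frac1d\sum_i\bar\theta_i,$$

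and let $\bar q$ be the corresponding function. A minimizer exists because the objective is convex, piecewise linear and bounded below. By first-order optimality, each index attains the maximum with $\nu$-probability at least $1/d$.

Thus, for each $x$, the function $q-\bar q$ is maximal at $x$ with probability at least $1/d$. For any such $q$, we have

$$\rho_{\bar q}(x)\ge\rho_q(x),\qquad \bar q(x)-\bar q(x')\le q(x)-q(x')\quad\text{for all }x'.$$

One such $q$ has $|\rho_q(x)|\le d\rho_\nu(x)$. Hence $\rho_{\bar q}+K\rho_\nu\ge0$ and $\mathrm{sp}(\bar q)\le1/4$. Applying (5) to $\bar q$ proves the claim.

**Item 2.** We use importance sampling of trajectories, as in [18]. Let $u$ be the optimal discounted value for the reward $\bar r-\frac12+K\rho_\nu$, and start from a state $s$ minimizing $u$.

Draw $q\sim\nu$. With probability $1/j$, play uniformly for $j$ steps. Otherwise, play greedily for $q$. Let $B$ be the expectation of $\sum_{t<j}\gamma^t\rho_\nu(X_t)$ under uniform play. The expected discounted reward of these $j$ steps has three parts:

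- The terms $q-\bar ph_q$ contribute at least $-\frac14-\frac1j\cdot\frac j4=-\frac12$, by (5).
- The terms $\rho_q$ contribute at least $-A^jB$. Indeed, given $q$, the trajectory has density at most $A^j$ with respect to uniform play.
- The terms $K\rho_\nu$ contribute at least $KB/j\ge A^jB$.

So $u(s)\ge-\frac12+\gamma^ju(s)$. Since $1-\gamma^j\ge j/(2K)$, we obtain $u(s)\ge-K/j$. ∎

### A.4 The upper bounds in Theorems 3 and 4

Normalize the prior and apply Theorem 2 with $\delta=1/T$.

For Theorem 4(1), use accuracy $\epsilon'=\epsilon/(100c)$ and $K=\max\{d,\lceil1/\epsilon'\rceil\}$. Lemma 6(1) gives $\mathsf D_K\le\epsilon'$. The additive term is $\mathrm{poly}(d,c/\epsilon)\log T$, which proves the claim.

For Theorem 3, we may assume that $T$ is large. Take $j=\lfloor\frac1{20}\log_2T\rfloor$, $K=j2^j$ and $\epsilon=1/j$. By Lemma 6(2), the normalized regret is

$$O\big(T/\log T+d\,T^{1/5}\,\mathrm{polylog}\,T\big)=O(T/\log T),$$

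since $d\le\sqrt T$. Multiply by $4c$, and recall that the regret is always at most $T$. ∎

## B Construction of the contracting menus

We start from an expander code [19]. Lemma 8 adapts expansion arguments from linear programming decoding [20] and sparse recovery [21].

### B.1 The distribution $\nu$

**(STEP 1) An expander.** Let each of $n$ bits choose $32$ checks, independently and uniformly among $n/8$. If a set of $s$ bits meets fewer than $28s$ checks, then at least $4s$ of its choices repeat earlier ones. For $s\le2^{-23}n$, the probability that such a set exists is at most

$$\binom ns\binom{32s}{4s}\Big(\frac{256s}n\Big)^{4s}\le\big(e\,2^{64}(s/n)^3\big)^s\le10^{-s}.$$

These probabilities sum to less than one, so we can fix an outcome with no such set.

Regard each check as a set of bits, and split the large checks into pieces of size at most $256$. This preserves expansion and leaves at most $n/8+32n/256=n/4$ checks. Each bit belongs to at most $32$ of them.

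**(STEP 2) A code.** Consider the words $y\in\{\pm1\}^n$ whose product over each check is $1$. They form a binary linear code of dimension at least $3n/4$. The *rank* of a set $I$ of bits is the dimension of the code's projection on $I$.

To *freeze* $I$, keep only the words that equal $1$ on $I$, and delete these bits. The dimension drops by the rank of $I$. For as long as possible, freeze either

- a nonempty set $I$ of rank less than $|I|/4$, or
- a nonempty check with at most two bits, which has rank at most one.

Each kind of operation costs at most $n/4$ dimensions in total. So at least $n/4$ bits remain, and they still expand. Discard the empty checks. Every remaining check has between $3$ and $256$ bits.

Every set $I$ now has rank at least $|I|/4$. It therefore contains at least $|I|/4$ bits that are independent uniform signs under a uniform codeword.

**(STEP 3) Triangles.** View a check $P=\{i_1,\dots,i_k\}$ as the sides of a polygon, triangulated by a fan. For $2\le l\le k-2$, give the diagonal that cuts off $i_1,\dots,i_l$ a new coordinate, with value $y_{i_1}\cdots y_{i_l}$.

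Let $\theta\in\{\pm1\}^D$ list the bits and the diagonals, so that $n/4\le D\le33n$. Let $\nu$ be its law under a uniform codeword. Each triangle has three distinct indices $i,j,l$, and $\theta_i\theta_j\theta_l=1$.

### B.2 Every direction is unbalanced or flat

Put $\kappa:=2^{-21}$. For $w\in\mathbb R^D$, define

$$\omega_i:=|w_i|^{18/17},\qquad\bar\omega:=\frac1D\sum_i\omega_i,\qquad\bar w:=\bar\omega^{17/18}.$$

**Lemma 8.** *There is a multiple $m$ of $32$, with $m=\Omega(n)$, such that every $w\ne0$ satisfies one of the following.*

- **(a)** *Some triangle $\{i,j,l\}$ has $|w_i|-|w_j|-|w_l|\ge\kappa(|w_i|+\bar w)$.*
- **(b)** *There are $\tau\ge\kappa\bar w$ and a set $I$ of $m$ coordinates, independent and uniform under $\nu$, with $\tau\le|w_i|\le\frac98\tau$ on $I$.*

*Proof.* Assume that (a) fails.

**(STEP 1)** Every triangle, in every order, satisfies $(1-\kappa)|w_i|\le|w_j|+|w_l|+\kappa\bar w$. Let $e$ be a side or a diagonal of a check $P$. It closes a subpolygon whose other sides form a set $P'\subseteq P\setminus\{e\}$. Induction on the number of triangles in that subpolygon gives

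$$|w_e|\le(1-\kappa)^{-256}\Big(\sum_{i\in P'}|w_i|+256\kappa\bar w\Big).$$

The parenthesis has at most $256$ terms. Raise both sides to the power $18/17$ and use convexity. Since $256^{1/17}\le\sqrt2$ and $(1-\kappa)^{-512}\le\sqrt2$, we obtain

$$\omega_e\le2\sum_{i\in P\setminus\{e\}}\omega_i+512\kappa\bar\omega.\tag{6}$$

Let $W$ be the sum of $\omega_i$ over the bits. Each check has at most $253$ diagonals, so summing (6) over the diagonals gives

$$D\bar\omega\le(1+2\cdot253\cdot32)W+512\kappa D\bar\omega.$$

Hence $D\bar\omega\le2^{15}W$.

**(STEP 2)** Let $B$ consist of the $\lfloor2^{-23}n\rfloor$ bits with the largest $\omega_i$. Let $W_B$ be their total weight and $\omega_*$ their least weight. Let $M_P$ be the largest weight in $P\cap B$, or zero if this set is empty. By expansion,

$$\sum_PM_P=\int_0^\infty\#\big\{P:P\text{ meets }\{i\in B:\omega_i>t\}\big\}\,dt\ge28W_B.$$

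Apply (6) to the heaviest bit of $P\cap B$. Bits outside $B$ weigh at most $\omega_*$, so

$$3M_P\le2\sum_{i\in P\cap B}\omega_i+512(\omega_*+\kappa\bar\omega).$$

Summing over the checks gives $84W_B\le64W_B+128n(\omega_*+\kappa\bar\omega)$. Therefore

$$W\le W_B+n\omega_*\le8n\omega_*+7\kappa n\bar\omega.$$

The last term is at most $28\kappa D\bar\omega\le W/2$. It follows that

$$W\le16n\omega_*,\qquad \omega_*\ge\frac{D\bar\omega}{2^{19}n}\ge\kappa\bar\omega.$$

**(STEP 3)** By Markov's inequality, at least half of $B$ has weight at most $2W/|B|=O(\omega_*)$. So $\Omega(n)$ bits have $|w_i|$ between $\omega_*^{17/18}\ge\kappa\bar w$ and a constant multiple of that number.

Split this range into $O(1)$ intervals of ratio $9/8$. One interval contains $\Omega(n)$ bits. By Section B.1, at least a quarter of these are independent uniform signs. All constants are universal, so one choice of $m$ works for every $w$. ∎

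### B.3 Proof of Proposition 7

Put $L:=2^{45}$ and

$$\Psi(z):=\sum_i(z_i/L)^{18},\qquad Z:=\{z:\Psi(z)\le3D\}.$$

By Hölder's inequality, $\|z\|_1\le2LD$ on $Z$. For $z\in Z$, let $w_i:=(z_i/L)^{17}$, so that $\Psi(z)=D\bar\omega$. Write $v:=\pm\nabla V-\nabla\ell$ for any possible increment. We distinguish three cases.

**Case 1: $\Psi(z)\le D$.** Take $V=\theta_1$ and $\ell=1$. Then $F=0$ on $\{\pm1\}^D$ and $F(0)=-1$. By Minkowski's inequality, $\Psi(z+v)\le(D^{1/18}+1/L)^{18}\le2D$.

In the other two cases, $\bar w>1$ and we apply Lemma 8.

**Case 2: (a) holds.** Let $\varepsilon:=\mathrm{sign}(w_i)$, and take

$$V=\theta_j+\varepsilon\theta_l,\qquad\ell=1+\varepsilon\theta_i.$$

On the support of $\nu$, we have $|V|=1+\varepsilon\theta_j\theta_l=\ell$. Also $F(0)=-1$, and

$$\langle w,v\rangle\le|w_j|+|w_l|-|w_i|\le-\kappa(1+|w_i|).$$

**Case 3: (a) fails, so (b) holds.** Define the linear functions

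$$Y_i:=\mathrm{sign}(w_i)\,\theta_i,\qquad\mu:=\frac1m\sum_{i\in I}Y_i.$$

Divide $[-\frac1{16},\frac1{16}]$ into cells of length $2/m$. Let $U$ be the midpoint of a uniform cell, and let $i$ be uniform in $I$. Take

$$V=\begin{cases}2Y_i-2\mu+1&\text{with probability }1/2,\\ (\mu-U)/4&\text{with probability }1/2,\end{cases}\qquad \ell=1+\frac1{256}+\frac\mu2.$$

Let $\theta$ be a sign vector with $|\mu|\le1/16$. Since $|\frac12-\mu|\le1$, we have $|Y_i-\mu+\frac12|=1+Y_i(\frac12-\mu)$. The first branch therefore contributes

$$1+\mu/2-\mu^2$$

to $\mathbf E|V|$. Next, $\mu$ is an endpoint of a cell, so $t\mapsto|\mu-t|$ is affine on every cell. Hence $\mathbf E|\mu-U|$ equals the average of this function over the whole interval, which is $8\mu^2+1/32$. The second branch therefore contributes

$$\mu^2+1/256.$$

The two contributions add up to $\ell$, so $F(\theta)=0$. By Hoeffding's inequality, $\nu\{|\mu|>1/16\}\le2e^{-m/512}$. At $\theta=0$, we have $\mathbf E|V|=\frac12+\frac1{256}$, so $F(0)=-1/2$.

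The number $\langle w,\nabla\mu\rangle$ is the mean of $|w_i|$ over $I$, so it lies in $[\tau,\frac98\tau]$. Thus $|\langle w,\nabla V\rangle|$ is at most $\tau/4$ in the first branch and at most $9\tau/32$ in the second. Since $\langle w,\nabla\ell\rangle\ge\tau/2$, we get

$$\langle w,v\rangle\le-\tfrac7{32}\tau.$$

**Conclusion.** We have proved (P1) and (P2), and (P4) follows directly from the formulas.

For (P3), consider Cases 2 and 3, and let $G:=1+\max\{|w_i|:v_i\ne0\}$. In Case 2, $G=1+|w_i|$. In Case 3, $G\le2\tau/\kappa$ because $\tau\ge\kappa$. So in both cases

$$\langle w,v\rangle\le-\kappa G/10,\qquad\|v\|_2\le\|v\|_1\le5.$$

For $|y|\le1$, the binomial theorem gives $(t+y)^{18}\le t^{18}+18t^{17}y+2^{18}y^2(1+|t|^{17})$. Therefore

$$\Psi(z+v)-\Psi(z)\le-\frac{18\kappa G}{10L}+\frac{25\cdot2^{18}G}{L^2}\le-\frac\kappa L.$$

In all three cases, $\Psi(z+v)\le3D-\kappa/L$. Since $\Psi$ is homogeneous of degree $18$, this implies $z+v\in(1-\frac{\kappa}{54LD})Z$. Taking $C$ large enough completes the proof. ∎

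## C Proofs of the lower bounds

**Lemma 9 (Change of measure).** *Let $\bar M$ and $(M_\theta)$ share a kernel and have Bernoulli rewards with means in $[1/4,3/4]$. Suppose that $\mathbf E_\nu(r_\theta(x)-\bar r(x))^2\le\zeta^2$ for every $x$. For any algorithm making $T$ steps or queries, the laws of its transcript satisfy $\mathbf E_\nu\mathrm{TV}(\bar{\mathbf P},\mathbf P_\theta)\le2\zeta\sqrt T$.*

*Proof.* One observation at $x$ has divergence at most $\frac{16}3(r_\theta(x)-\bar r(x))^2$. Under $\bar{\mathbf P}$, the queried pairs do not depend on $\theta$. So the chain rule gives $\mathbf E_\nu\mathrm{KL}(\bar{\mathbf P}\|\mathbf P_\theta)\le\frac{16}3T\zeta^2$. Apply the inequalities of Pinsker and Jensen. ∎

### C.1 Proof of Theorem 3

**(STEP 1) The kernel.** Use Proposition 7 with $n$ large enough that $\eta\le1/40$. A state is a pair $(z,V)$, where $z\in Z\cap\frac1{4m}\mathbb Z^D$ and $V$ is a possible value of $V_z$. Action $a\in\{\pm1\}$ leads to $(z',V')$, where

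$$z':=z+a\nabla V-\nabla\ell_z$$

and $V'$ is a fresh draw of $V_{z'}$. By (P3) and (P4), this defines a kernel on a finite set.

Restrict it to a strongly connected component that no transition leaves. The resulting kernel is communicating. If the component contains $(z,V)$, it contains every state with the same $z$. So we can start at a state with $|V(0)|\le\mathbf E|V_z(0)|$.

**(STEP 2) The rewards.** Fix $0<\lambda\le1/48$. For $x=((z,V),a)$, define

$$q_\theta(x):=\lambda\big(\langle z,\theta\rangle+aV(\theta)-\ell_z(\theta)\big)=\lambda\big(\langle z',\theta\rangle+aV(0)-\ell_z(0)\big).$$

Maximizing over the next action and averaging over $V'$ gives

$$p(x)h_{q_\theta}=\lambda\big(\langle z',\theta\rangle+F_{z'}(\theta)\big).$$

Give $\bar M$ and $M_\theta$ Bernoulli rewards with means

$$\bar r(x):=\tfrac12+\lambda\big(aV(0)-\ell_z(0)\big),\qquad r_\theta(x):=\bar r(x)-\lambda F_{z'}(\theta).$$

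By (P4), we have $|F|\le5$, and both means are within $12\lambda\le1/4$ of $1/2$. The MDP $M_\theta$ satisfies (1) exactly at every pair, with $q^*=q_\theta$ and $g^*=1/2$.

The functions $q_\theta$ and the constants lie in one known subspace of dimension at most $D+2$. Moreover, $\mathrm{sp}(q_\theta)\le2\lambda(Cn+7)\le3C\lambda n$.

**(STEP 3) The regret.** By (P2), every algorithm earns at most $1/2-\lambda/2$ per step in $\bar M$, in expectation. By (P1), every pair satisfies

$$\mathbf E_\nu|r_\theta-\bar r|\le5\lambda\eta,\qquad\mathbf E_\nu(r_\theta-\bar r)^2\le25\lambda^2\eta.\tag{7}$$

Let $G_\theta:=\sum_{t<T}(\frac12-r_\theta(X_t))$. Its expectation in $M_\theta$ is the expected regret, and $|G_\theta|\le12\lambda T$. In $\bar M$, we have $\mathbf E_\nu\bar{\mathbf E}G_\theta\ge\lambda T(\frac12-5\eta)$. By Lemma 9,

$$\mathbf E_\nu\mathbf E_\theta\,\mathrm{Reg}(T)\ge\lambda T\Big(\tfrac12-5\eta-240\lambda\sqrt{T\eta}\Big).$$

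Choose

$$\lambda:=\min\Big\{\frac1{48},\ \frac c{3Cn},\ \frac1{2000\sqrt{T\eta}}\Big\}.$$

Then the span is at most $c$ and the regret is at least $\lambda T/4$.

It remains to choose $n$. Take the smallest admissible $n$ with $\eta\le1/T$, unless $33n+2>d$. In that case, take the largest admissible $n$ with $33n+2\le d$. In both cases, $n=O(\log T)$ and $\sqrt{T/\eta}\ge\min\{T,e^{\Omega(d)}\sqrt T\}$. This proves (3). ∎

### C.2 Proof of Theorem 4(2)

We express the prior of Section C.1 with the rule $\alpha$, by adding auxiliary states. The two actions of each auxiliary state are identical and are tied by difference constraints.

Add a reference pair $x_0$ and free pairs $x_1,\dots,x_D$. Measure all values relative to $q(x_0)$. In $M_\theta$, the pair $x_0$ has value $0$ and $x_i$ has value $\lambda\theta_i/(4m)$.

Put $x_0$ in positions $4,\dots,k$ of the rule and take $b=0$. Since $\sum_i\alpha_i=0$, the rule becomes

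$$\alpha_1u_1+\alpha_2u_2+\alpha_3u_3=0$$

in relative values. Any two positions determine the third, which we assign to a fresh pair. Given pairs with values $u$ and $u'$, we proceed as follows.

- Putting $x_0$ in one position creates the values $-\alpha_1u/\alpha_2$ and $-\alpha_1u'/\alpha_3$.
- Putting these in positions 2 and 3 creates $u+u'$.
- Putting $u$ in position 1 and $-\alpha_1u'/\alpha_3$ in position 3 creates $-\alpha_1(u-u')/\alpha_2$. Putting this in position 2, with $x_0$ in position 3, creates $u-u'$.

Each vector $4mz'$ has integer entries. By adding signed unit vectors one at a time, we create a pair with value $\lambda\langle z',\theta\rangle$. Each original pair differs from such a pair by a known constant, which we impose by difference constraints.

Finally, add the constraints $q(x)-q(x')\le c$ for all $x,x'$. The result is an $\alpha$-prior of dimension at most $D+1$. All values created are $O_\alpha(\lambda n)$. So, after dividing $\lambda$ by a constant that depends on $\alpha$, the prior contains every extended $q_\theta$.

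An auxiliary pair $x$ moves to the initial state $s_0$ with probability $1/(2c)$, and otherwise stays in place. Its mean reward is

$$\frac12+\frac{q_\theta(x)-h_{q_\theta}(s_0)}{2c}\in[0,1],$$

so (1) holds there. Auxiliary states are transient under every policy, so the MDP is weakly communicating. They are never reached from $s_0$, so the bound of Section C.1 applies. ∎

### C.3 Proof of Corollary 5

Put $\lambda:=1/48$ and $\gamma_0:=1-1/(Cn)$. Start at $z=0$, where the menu is $V=\theta_1$ and $\ell=1$, and keep only the reachable states. For a pair $x=((z,V),a)$, write

$$v(x):=z+a\nabla V-\nabla\ell_z,\qquad b(x):=aV(0)-\ell_z(0).$$

By (P3), $v(x)\in\gamma_0Z$.

**Discounted case.** Choose $n=\Theta(\min\{d,1/(1-\gamma)\})$ with $D+1\le d$ and $\gamma_0\le\gamma$. Let the next vector be $z':=v(x)/\gamma\in Z$. Set

$$Q_\theta=\frac1{2(1-\gamma)}+\lambda\big(b+\langle v,\theta\rangle\big),\qquad\bar r=\frac12+\lambda b,\qquad r_\theta=\bar r-\gamma\lambda F_{z'}(\theta).$$

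The computation in Section C.1 shows that $Q_\theta$ is a bounded solution of the discounted Bellman equation. It is therefore the optimal action-value function, and it is linear in $(\theta,1)$.

Write $\bar H:=1/(1-\gamma)$. The optimal initial value of $M_\theta$ is $\bar H/2$. By (P2), every policy has value at most $\bar H/2-\lambda\bar H/2$ in $\bar M$.

**Finite-horizon case.** Choose $n=\Theta(\min\{d,\sqrt H\})$ with $D+1\le d$ and $\bar H:=\lceil2Cn^2\rceil\le H$. From stage $\bar H$ on, all rewards and features are zero. Include the stage $t$ in the state, and let $z':=v(x)/\gamma_0$. For $0\le t<\bar H$, set

$$Q_\theta=\frac{\bar H-t}2+\lambda\gamma_0^t\big(b+\langle v,\theta\rangle\big),\qquad\bar r=\frac12+\lambda\gamma_0^tb.$$

The Bellman equations hold with

$$r_\theta-\bar r=\begin{cases}-\lambda\gamma_0^{t+1}F_{z'}(\theta)&\text{if }t<\bar H-1,\\ \lambda\gamma_0^{\bar H}\langle z',\theta\rangle&\text{if }t=\bar H-1.\end{cases}$$

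The last expression is at most $\lambda Cne^{-2n}\le\lambda\eta$ in absolute value. The optimal initial value of $M_\theta$ is again $\bar H/2$. In $\bar M$, every policy has value at most

$$\frac{\bar H}2-\frac\lambda2\sum_{t<\bar H}\gamma_0^t\le\frac{\bar H}2-\frac{\lambda Cn}4.$$

**Conclusion.** In both cases, (7) holds and all values lie in $[0,\bar H]$. A Markov policy has the same occupancy measure in every model, and under $\bar M$ the returned policy does not depend on $\theta$. Suppose that the algorithm makes $N\le\eta^{-1/2}$ queries. By (7) and Lemma 9, the expected value of its output in $M_\theta$, averaged over $\nu$, exceeds the optimal value of $\bar M$ by at most

$$\bar H\big(5\lambda\eta+10\lambda\eta^{1/4}\big).$$

For large $n$, the expected suboptimality is therefore at least $\lambda\bar H/4$ in the discounted case and at least $\lambda Cn/8$ in the finite-horizon case. Both exceed $1$. Hence more than $\eta^{-1/2}=2^{\Omega(n)}$ queries are needed. ∎
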